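# A Short Proof of the Worst-Case Guarantee of Tabu Search for the MAX-k-SAT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pankratov and Borodin proved that, for $k\ge 2$, tabu search with tenure equal to the number of variables satisfies at least $\frac{k+1}{k+2}$ of the clauses of any exact $k$-CNF formula. We give a simpler, self-contained proof that covers weighted formulas as well. It rests on one observation: the output of tabu search is at least as good as its complement, since otherwise the search would have walked straight to the complement. We then show that, for worst-case initial assignments and tie-breaking, the constant $\frac{k+1}{k+2}$ is best possible for their algorithm, even on satisfiable unweighted formulas. This strengthens their upper bound of $\frac{3k-3}{3k-2}$ and answers one of their open questions.

## 1 Introduction

Maximum satisfiability is NP-hard, and large instances are commonly attacked by local search. In the exact MAX-$k$-SAT problem, the input is a collection of clauses, each consisting of $k$ literals on $k$ different variables. Each clause carries a positive weight, equal to 1 in the unweighted case, and the goal is to satisfy as much weight as possible.

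The most basic local search flips one variable at a time and halts when no flip helps. Tabu search continues past such a local optimum, while avoiding the variables it has flipped recently. Extending work of Mastrolilli and Gambardella [5] on MAX-2-SAT, Pankratov and Borodin [6] proved that this raises the guaranteed fraction of satisfied clauses from $\frac{k}{k+1}$ to $\frac{k+1}{k+2}$.

Our main purpose is to simplify the proof of this theorem. Most of the original proof is spent locating a particular intermediate step of the search and analyzing the assignment reached there. We compare the output only with its neighbors and its complement, so no such step has to be found. In a second, independent part, we construct formulas showing that the guarantee of this algorithm is tight for every $k\ge2$.

## 2 Local Search Algorithms for MAX-k-SAT

Fix $k\ge 2$ and an exact $k$-CNF formula with $n$ variables and total clause weight $W$. The *cost* $u(X)$ of a truth assignment $X$ is the weight of the clauses it leaves unsatisfied. The *complement* $\bar X$ is obtained from $X$ by flipping every variable.

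### 2.1 Oblivious Local Search

An assignment is a *local optimum* if no single flip lowers its cost. Oblivious local search repeatedly makes a flip that lowers the cost the most, until it reaches a local optimum.

### 2.2 Tabu Search

Throughout, tabu search means the algorithm of [6], with tenure $n$. From an arbitrary initial assignment, it runs oblivious local search to a local optimum $X$. If $u(X)=0$, it outputs $X$. Otherwise it begins an *escape phase* of at most $n$ flips. As soon as the cost drops below $u(X)$, the whole procedure starts again from the new assignment. If $n$ flips bring no such improvement, the algorithm outputs $X$.

The taboo list is empty when an escape phase begins, and it holds the last $n$ flips. Thus a variable is *taboo* exactly when it has been flipped in the current phase. Each flip is chosen by the first applicable rule below, with arbitrary tie-breaking.

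- **Aspiration.** If some flip gives cost less than $u(X)$, make a best such flip.
- **Taboo.** If some non-taboo variable occurs in an unsatisfied clause, flip a best such variable.
- **LRU.** Flip the least recently flipped variable among those occurring in unsatisfied clauses.

Here "best" means giving the lowest cost.

## 3 Background

A local optimum satisfies at least $\frac{k}{k+1}$ of the clauses, by a counting argument of Hansen and Jaumard [3] that we reproduce within the proof of Theorem 1. The non-oblivious local search of Khanna et al. [4] achieves $1-2^{-k}$. For tabu search, Mastrolilli and Gambardella [5] obtained the tight ratio $\frac34$ when $k=2$. Pankratov and Borodin [6, Theorems 1 and 2] placed the ratio for general $k$ between $\frac{k+1}{k+2}$ and $\frac{3k-3}{3k-2}$, and asked for its exact value. We know of no later proof of their guarantee and no improvement of either bound.

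Our proof ends with the same three-term count as that of [6]. The difference lies in the central inequality, which says that under the output, clauses with all literals true weigh at least as much as unsatisfied clauses. In [6], a two-case argument, using the pigeonhole principle and the earliest repeated flip, first produces a step at which every variable of every unsatisfied clause has been flipped exactly once. An inclusion between sets of clauses then relates that step to the output. We read the inequality as $u(\bar X)\ge u(X)$ and prove it directly. Neither the auxiliary step nor the inclusion is needed, and the argument does not even use that the constraints are disjunctions.

The ingredients have precedents. A clause that is unsatisfied now but satisfied by a target assignment contains a variable on which the two assignments differ; this observation underlies Papadimitriou's random walk for 2-SAT [7]. Battiti and Protasi [1] use the fact that prohibitions drive a search away from its starting point in Hamming distance. De Ita, Pinto and Nuño [2] use the complement of a local optimum as a heuristic restart.

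## 4 Worst-Case Analysis of Tabu Search

**Lemma 1** *The output $X$ of tabu search with tenure $n$ satisfies $u(X)\le u(\bar X)$.*

*Proof.* Suppose that $u(\bar X)<u(X)$. The last escape phase finds no improvement, so aspiration never applies, and every assignment $Y$ it visits has $u(Y)\ge u(X)>u(\bar X)$. Some clause is therefore unsatisfied by $Y$ and satisfied by $\bar X$, and this clause contains a variable on which $Y$ agrees with $X$. If no variable has been flipped twice so far, this variable is not taboo, so the taboo rule applies and again flips a new variable. Hence the $n$ steps flip all $n$ variables and reach $\bar X$. This is an improvement, a contradiction. ∎

**Theorem 1** (Pankratov and Borodin [6]) *For $k\ge2$, on any weighted exact $k$-CNF formula, tabu search with tenure $n$ outputs an assignment that satisfies at least $\frac{k+1}{k+2}$ of the total weight.*

*Proof.* Let $w_j$ be the weight of the clauses with exactly $j$ true literals under the output $X$. Since $u(X)=w_0$ and $u(\bar X)=w_k$, Lemma 1 gives $w_k\ge w_0$.

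Consider the $n$ single flips of $X$. Each unsatisfied clause is repaired by exactly $k$ of them, each clause with one true literal is broken by exactly one, and no other clause changes status. No flip lowers the cost, so $w_1\ge kw_0$. As $k\ge2$,
$$W\ \ge\ w_0+w_1+w_k\ \ge\ (k+2)\,w_0 . \qquad ∎$$

The proof also applies if the taboo list is carried over from earlier phases. Variables flipped in the current phase are then still taboo, and they are more recent than all others. So neither the taboo rule nor LRU repeats one of them while an unsatisfied clause offers a variable that is new to the phase.

We now show that the constant cannot be increased. In the example below, the search spends almost all of its $n$ steps on a plateau. It is then forced to raise the cost, and too few steps remain to bring it back down.

**Theorem 2** *For every $k\ge2$ and $\epsilon>0$, there is a satisfiable unweighted exact $k$-CNF formula, without repeated clauses, on which tabu search with tenure $n$ satisfies at most $\frac{k+1}{k+2}+\epsilon$ of the clauses when it starts from the all-false assignment and breaks ties suitably. Its worst-case approximation ratio, as an infimum over formulas and executions, is therefore exactly $\frac{k+1}{k+2}$.*

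*Proof.* For $k=2$ we use the example of [6] with its signs reversed:
$$(x_1\vee x_2)\wedge(\bar x_1\vee x_2)\wedge(\bar x_2\vee x_3)\wedge(\bar x_1\vee\bar x_3).$$
The assignment $000$ and its three neighbors have cost 1. The only satisfying assignment is $011$, which is adjacent to none of $000$, $100$ and $110$. The escape phase can thus run $000\to100\to110\to111$, and the output $000$ satisfies $\frac34$ of the clauses.

Now fix $k\ge3$. For a large integer $r$, put
$$M=\binom{r}{k-1},\qquad N=M-2k(r+k).$$
Since $M$ grows at least quadratically in $r$, we have $N/M\to1$. We may therefore assume that $2(N-k+1)\ge M$.

For $1\le i\le N-k+1$, delete either $i+1$ or $i+2$ from $\{i,\dots,i+k-1\}$. This gives $2(N-k+1)$ distinct sets of size $k-1$. Let $\mathcal A$ consist of any $M$ of them. Each index lies in at most $2k$ sets of $\mathcal A$. Likewise, for each $t$, at most $2k$ sets contain both an index $\le t$ and an index $>t$.

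The variables are $x_1,\dots,x_N$, $y_1,\dots,y_{k-1}$ and $z_1,\dots,z_r$, so $n=N+k-1+r$. There are three sets of clauses:

- $S_1$ contains $x_i\vee y_1\vee\dots\vee y_{k-1}$ and $\bar x_i\vee y_1\vee\dots\vee y_{k-1}$, for $1\le i\le N$.
- $S_2$ contains $\bar y_1\vee\bigvee_{i\in A}x_i$ and $\bar y_1\vee\bigvee_{i\in A}\bar x_i$, for $A\in\mathcal A$.
- $S_3$ contains $\bar y_j\vee\bigvee_{i\in B}z_i$, for $2\le j\le k-1$ and every $B\subseteq\{1,\dots,r\}$ of size $k-1$.

These are $2N+kM$ distinct clauses. All are satisfied when $y_1$ is false and every other variable is true. While the $z$-variables are false, costs are as follows.

(a) If all $y$-variables are false, the cost is $N$. This remains true for any values of the $z$-variables.

(b) If the only true $y$-variable is $y_j$ with $j\ge2$, the cost is $M$.

(c) If the only true $y$-variable is $y_1$, all unsatisfied clauses lie in $S_2$. There is one for each $A\in\mathcal A$ whose $x$-variables all have the same value.

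We verify the execution in Table 1.

**Table 1.** The escape phase from the all-false assignment

| Steps | Rule | Variables flipped | Cost after each step |
|---|---|---|---|
| $1,\dots,N$ | taboo | $x_1,\dots,x_N$ in order | $N$ |
| $N+1$ | taboo | $y_1$ | $M$ |
| $N+2,\dots,n$ | LRU | $x$-variables only | more than $N$ |

For $0\le t\le N$, let $X_t$ be the assignment in which exactly $x_1,\dots,x_t$ are true. By (a)–(c), flipping an $x$- or $z$-variable of $X_t$ keeps the cost at $N$, while flipping a $y$-variable gives cost at least $M-2k>N$. So $X_0$ is a local optimum, and aspiration applies at no $X_t$. For $t<N$, the variable $x_{t+1}$ is a best non-taboo variable occurring in an unsatisfied clause, and we let the algorithm flip it. At $X_N$, the non-taboo variables in unsatisfied clauses are the $y$-variables. Each gives cost $M$, and we let the algorithm flip $y_1$.

There remain $r+k-2$ steps. Suppose that the first $s$ of them, where $0\le s<r+k-2$, have flipped only $x$-variables. Flipping $y_1$ now would give cost $N$. Flipping any other variable would leave at least $M-2k(s+1)>N$ clauses of $S_2$ unsatisfied. Hence aspiration does not apply. By (c), every variable in an unsatisfied clause is $y_1$ or an $x$-variable. These are all taboo, so LRU applies. At least $M-2ks>0$ sets of $\mathcal A$ have had none of their variables flipped since step $N+1$. Some unsatisfied clause thus contains an $x$-variable last flipped before $y_1$. So LRU again picks an $x$-variable, and the cost stays above $N$.

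The algorithm therefore outputs $X_0$. The fraction of clauses left unsatisfied is $N/(2N+kM)$, which tends to $\frac1{k+2}$ as $r\to\infty$. Together with Theorem 1, this determines the ratio. ∎

For $k\ge3$ we have $\frac{k+1}{k+2}<\frac{3k-3}{3k-2}$, and for $k=2$ the two are equal. Theorem 2 thus implies the upper bound of [6], and with it the separation of tabu search from non-oblivious local search for $k\ge3$.

## 5 Future work

The proof of Theorem 2 uses a chosen initial assignment, chosen tie-breaking, and the limit of $n$ flips per escape phase. It does not determine the ratio when any of these is changed. Does random tie-breaking give a better expected ratio? Does a longer, but still polynomial, escape phase improve the guarantee? The expected ratio from a random initial assignment, asked for in [6], is also not settled here.

## References

1. R. Battiti and M. Protasi. Reactive search, a history-sensitive heuristic for MAX-SAT. *ACM Journal of Experimental Algorithmics*, 2, 1997.
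2. G. De Ita, D. E. Pinto, and M. Nuño. Heuristics for improving the non-oblivious local search for MaxSAT. In *IBERAMIA '98*. Springer, 1998. doi:10.1007/3-540-49795-1_19.
3. P. Hansen and B. Jaumard. Algorithms for the maximum satisfiability problem. *Computing*, 44(4):279–303, 1990.
4. S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 28(1):164–191, 1999.
5. M. Mastrolilli and L. M. Gambardella. MAX-2-SAT: How good is tabu search in the worst-case? In *AAAI*, pages 173–178, 2004.
6. D. Pankratov and A. Borodin. On the relative merits of simple local search methods for the MAX-SAT problem. In *SAT 2010*, LNCS 6175. Springer, 2010.
7. C. H. Papadimitriou. On selecting a satisfying truth assignment. In *FOCS*, pages 163–169, 1991.
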